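# A short proof of the row-wise backward error bound for elimination methods for the equality constrained least squares problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox and Higham bounded the backward error in each row of the data when the problem $\min_{Bx=d}\|b-Ax\|_2$ is solved by Householder-based elimination with column pivoting. Their bound involves the element growth in that row and, for the right-hand side, one further scalar. It was obtained by passing to a limit in an earlier analysis of weighted least squares problems. We prove the same bound directly, by one induction on the number of unknowns. The induction treats the constraints, the right-hand side and the back substitution together, and it makes no use of pivoting. We assume the standard model of floating point arithmetic, that the method runs to completion, and that the number of rows times the unit roundoff is below an absolute constant. The proof also covers the unconstrained problem and the elimination method of Björck and Golub.

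**Key words.** constrained least squares problem, Householder QR factorization, elimination method, rounding error analysis, row-wise backward error, column pivoting

**AMS subject classifications.** 65F20, 65G50

## 1. Introduction.

Our subject is the least squares problem with linear equality constraints (the LSE problem),

$$\min_{Bx=d}\|b-Ax\|_2,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{p\times n},\quad p\le n\le q:=p+m. \tag{1.1}$$

We allow $p=0$, which is the ordinary least squares problem, and we collect the data in the matrix

$$G=[\,C\quad f\,]=\begin{bmatrix}B&d\\A&b\end{bmatrix}\in\mathbb R^{q\times(n+1)}.$$

Two closely related methods solve (1.1) by reducing $C$ to triangular form. The EG method of Björck and Golub [1] triangularizes $B$ by Householder reflections, annihilates the first $p$ columns of $A$ by Gaussian elimination, and finishes with a Householder QR factorization. Algorithm EH of Cox and Higham [3] instead extends each reflection of $B$ to the rows of $A$.

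The main result of [3], Theorem 4.3 there, says that the solution computed by Algorithm EH solves exactly a perturbed problem. Each row of the perturbation is bounded in terms of the numbers that occur in that row during the computation, with an extra scalar $\phi$ in the bound for $f$. It is deduced, by a limit argument whose details are not given, from the corresponding theorem for unconstrained problems. That theorem is due to Powell and Reid [7] and was reworked by Cox and Higham [2]. Reid [8] obtains a similar bound by extending the analysis of [7] to infinite weights, and Gulliksson [4] analyzes an equivalent method of Gulliksson and Wedin [5].

The shortest earlier proof that we know is the one through [2]. It carries the rounding error of each step back through the product of all preceding reflections. The product is expanded into a sum, whose terms are bounded by using the fact that column pivoting makes the pivots decrease. Further arguments then deal with the right-hand side and the triangular solve, and finally the limit is taken.

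In this work we remove one unknown, apply an induction hypothesis to the smaller problem, and undo one transformation. The hypothesis contains two bounds for each column, one normwise and one componentwise, and each is propagated in a single line. No weights, limits, products of reflections or comparisons between pivots occur. The right-hand side is just another column, and the error in the back substitution is counted as part of the error in a step. From the literature we use only elementary facts about rounding errors in scalar operations and inner products.

The ingredients have earlier sources. The normwise half of the induction is essentially Wilkinson's analysis of Householder transformations [9], [6, Chapter 19]. The one-step estimate (4.4) is a version of one in [2]. The observation that a reflection changes an error of small norm by only a small multiple of the Householder vector underlies both [7] and [2]. The view of a constraint step as a generalized reflection is that of [5]. Our contribution is the induction, in which each column is measured against its own norm rather than against the pivots, together with a rescaling that keeps the errors from compounding.

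## 2. One step of the method.

By "the problem $G$" we mean (1.1) with the first $p$ rows of $G$ as constraints. Let $t=p$ if $p>0$ and $t=q$ if $p=0$, and for vectors in $\mathbb R^q$ define

$$\langle v,y\rangle=\sum_{i=1}^t v_iy_i,\qquad \|y\|=\langle y,y\rangle^{1/2}.$$

Thus $\|\cdot\|$ is a seminorm that sees only the constraint rows, as long as there are any. Absolute values, maxima and inequalities of vectors are componentwise.

Let $c$ be the first column of $G$, and suppose that $\sigma=\|c\|>0$. With $\operatorname{sign}(0)=1$, put

$$s=\operatorname{sign}(c_1)\sigma,\qquad v=c+se_1,\qquad Py=y-\frac{2\langle v,y\rangle}{\|v\|^2}\,v. \tag{2.1}$$

One step of Algorithm EH applies $P$ to every column of $G$. Since $\|v\|^2=2\langle v,c\rangle=2sv_1=2\sigma(\sigma+|c_1|)$, we have

$$Pc=-se_1,\qquad \sqrt2\,\sigma\le\|v\|\le2\sigma. \tag{2.2}$$

If $p=0$, then $P$ is a Householder matrix. If $p>0$, then

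$$P=\begin{bmatrix}H&0\\ *&I\end{bmatrix},$$

where $H$ is a Householder matrix of order $p$. In both cases $P$ is nonsingular and has the following properties.

**(a)** $\|Py\|=\|y\|$ for all $y$.

**(b)** For any $X\in\mathbb R^{q\times(n+1)}$ and $\lambda\ne0$, the problems $X$ and $\lambda PX$ have the same solutions.

**(c)** $|Py-y|\le\|y\|\,z$ for all $y$, where $z=2|v|/\|v\|$.

Property (a) is immediate from the form of $P$, and so is (b) when $p=0$. When $p>0$, the first $p$ entries of a residual vector $\rho$ vanish if and only if those of $P\rho$ do, and then $P\rho=\rho$. This gives (b). Property (c) is the Cauchy–Schwarz inequality applied to (2.1).

## 3. The method in recursive form.

After one step, $x_1$ occurs only in the first row. The other rows form a problem of the same kind, so the method of [3] can be written as follows.

**ALGORITHM EH.** *The input is the problem $G$, with $n$ unknowns and $p$ constraints.*

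1. If $n=0$, return the empty vector.
2. Among the first $n$ columns, move one for which $\|\cdot\|$ is largest to the front.
3. Use (2.1) to form
$$PG=\left[\begin{array}{c|c} r_1& r_2\ \cdots\ r_n\quad g\\ \hline 0&G_2\end{array}\right].$$
4. Solve the problem $G_2$, with $\max(p-1,0)$ constraints, for $x(2{:}n)$.
5. Set $x_1=(g-\sum_{j=2}^n r_jx_j)/r_1$ and undo the interchange.

The first $p$ steps are Stage I of [3], and the others are Stage II. The entries below $r_1$ are never used, and we set them to zero. When $n=q$, the last step of Stage II is omitted in [3]. It has $P=-1$, so we may include it as an exact change of sign.

Rows may also be sorted or pivoted, within $B$ and within $A$. Since our analysis allows any order of summation, we may suppose that all row and column interchanges have been made in advance. In particular, the columns are numbered in pivot order.

For $k=1{:}n+1$, let $\widehat C^{(k)}=(\widehat c^{(k)}_{ij})$ and $\widehat f^{(k)}$ be the computed arrays, with all $q$ rows, after $k-1$ steps. If $y$ is a column of $G$, then $\widehat y^{(k)}$ is the same column of $[\,\widehat C^{(k)}\ \ \widehat f^{(k)}\,]$. The seminorm used at step $k$ is

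$$\|y\|_{(k)}=\begin{cases}\|y(k{:}p)\|_2,&k\le p,\\ \|y(k{:}q)\|_2,&k>p.\end{cases}$$

We write $\sigma_k$, $v^{(k)}$ and $z^{(k)}$ for the exact values of $\sigma$, $v$ and $z$ determined by the computed data at step $k$. The two vectors are padded with $k-1$ leading zeros.

## 4. Backward error analysis.

We use the standard model, in which each arithmetic operation and square root has relative error at most $u$. We assume throughout that the method runs to completion, that is, no division by zero occurs. As in [3], we write

$$\widetilde\gamma_q=\frac{Kqu}{1-Kqu},$$

where $K$ is an absolute constant that may change from one occurrence to the next. The notation presupposes $Kqu<1$. By enlarging $K$ in the final bound, we may therefore take $qu$ to be below any fixed absolute constant.

We need three standard facts, valid for any order of evaluation [6, §3.1, Lemmas 3.3 and 8.4]. In each, the numbers $\theta$ have modulus at most $\widetilde\gamma_q$.

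- A product or quotient of a bounded number of factors $1+\theta$ is again such a factor.
- A computed inner product of length at most $q$ equals $\sum_i a_ib_i(1+\theta_i)$.
- The value $\widehat x_1$ computed in line 5 of the algorithm satisfies
$$\sum_{j=1}^n\widehat r_j(1+\theta_j)\,\widehat x_j=\widehat g. \tag{4.1}$$

Let $G'$ be the matrix computed in line 3, with each $\widehat r_j$ replaced by $\widehat r_j(1+\theta_j)$. The first row of $G'$ is then an equation that $\widehat x$ satisfies exactly.

**LEMMA 4.1.** *There is a constant $\epsilon=\widetilde\gamma_q$ such that corresponding columns $y$ of $G$ and $y'$ of $G'$ satisfy $y'=Py+\delta$, where*

$$|\delta|\le\epsilon\,(|y|+\|y\|z),\qquad \|\delta\|\le\epsilon\|y\|. \tag{4.2}$$

*Moreover,*

$$|\widehat r_1+s|\le\epsilon\sigma. \tag{4.3}$$

*Proof.* The number $\sigma$ is the square root of a sum of squares, $v_1$ is a sum of two numbers of the same sign, and $\|v\|^2$ is evaluated either as a sum of squares or as $2sv_1$. All three are therefore computed with relative error at most $\widetilde\gamma_q$, and the other entries of $v$ are exact. Hence the number subtracted from $y_i$ in (2.1) is

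$$\frac{2v_i}{\|v\|^2}\sum_{l=1}^t v_ly_l(1+\theta_{il}),\qquad|\theta_{il}|\le\widetilde\gamma_q.$$

By the Cauchy–Schwarz inequality, its error is at most $\widetilde\gamma_q\|y\|z_i$. Including the error in the subtraction, the computed column $\widehat y$ satisfies

$$|\widehat y-Py|\le\widetilde\gamma_q\,(|y|+\|y\|z). \tag{4.4}$$

The entries set to zero have no error, by (2.2).

By (c) and (4.4), $|\widehat y|\le(1+\widetilde\gamma_q)(|y|+\|y\|z)$. Since $|y'-\widehat y|\le\widetilde\gamma_q|\widehat y|$, a bound of the form (4.4) holds for $y'$ too. Because $\|z\|=2$, taking seminorms and tripling the constant gives (4.2) for both $y'$ and $\widehat y$. The seminorm bound for $\widehat y$ with $y=c$ gives (4.3). □

From now on we fix this $\epsilon$, and we may assume that $\epsilon\le1/2$. The same value serves at all later steps, since they involve fewer rows. The next theorem is the core of the analysis, and it does not depend on how the pivot columns are chosen.

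**THEOREM 4.2.** *Suppose that Algorithm EH, with any choice of pivot columns, runs to completion and produces $\widehat x$. Then $\widehat x$ is the unique solution of a problem $G+\Delta G$ with the following property. If $y$ and $\Delta y$ are the $j$th columns of $G$ and $\Delta G$, where $1\le j\le n+1$, and $\ell=\min(j,n)$, then*

$$\|\Delta y\|\le2\ell\epsilon\|y\|,\qquad|\Delta y|\le4\ell^2\epsilon h, \tag{4.5}$$

*where*

$$h=\max_{1\le k\le\ell}\Bigl(|\widehat y^{(k)}|+\|\widehat y^{(k)}\|_{(k)}\,z^{(k)}\Bigr).$$

*Proof.* We use induction on $n$. For $n=0$, take $\Delta G=0$ and read $h$ as zero.

Let $n\ge1$, and let $G_2$ be the computed reduced matrix. By induction, $\widehat x(2{:}n)$ is the unique solution of a problem $G_2+\Delta G_2$ for which the stated bounds hold. Border $\Delta G_2$ with a zero first row and column to obtain $\Delta G'$.

In the problem $G'+\Delta G'$, the unknown $x_1$ occurs only in the first row, with a nonzero coefficient, and $\widehat x$ satisfies that row exactly. So $\widehat x$ is the unique solution of this problem, whether or not the first row is a constraint. Define $\Delta G$ by

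$$(1+\epsilon)P(G+\Delta G)=G'+\Delta G'. \tag{4.6}$$

By (b), $\widehat x$ is the unique solution of the problem $G+\Delta G$. Substituting $y'=Py+\delta$ in the $j$th column of (4.6) gives

$$(1+\epsilon)P\Delta y=\Delta y'+\delta-\epsilon Py. \tag{4.7}$$

The induction hypothesis implies that

$$\|\Delta y'\|\le2(\ell-1)\epsilon\|y'\|,\qquad|\Delta y'|\le4(\ell-1)^2\epsilon h. \tag{4.8}$$

Indeed, for $j=1$ we have $\Delta y'=0$. For $j>1$, passing to $G_2$ lowers $\ell$ by one and drops one term from the maximum defining $h$. It also drops the first component from the seminorm, except when $p=1$. In that case the present seminorm sees only the first component, so $\|\Delta y'\|=0$.

By (a) and (4.2), $\|y'\|\le(1+\epsilon)\|y\|$. Taking seminorms in (4.7) and using (a), (4.2) and (4.8), we obtain

$$(1+\epsilon)\|\Delta y\|\le2(\ell-1)\epsilon(1+\epsilon)\|y\|+2\epsilon\|y\|,$$

which gives the first bound in (4.5).

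For the second bound, note that $|y|+\|y\|z\le h$. Hence $|\delta|\le\epsilon h$ and $|Py|\le h$, and the first bound gives $\|\Delta y\|z\le2\ell\epsilon h$. Applying (c) to $\Delta y$ and using (4.7) and (4.8), we conclude that

$$|\Delta y|\le|P\Delta y|+\|\Delta y\|z\le\bigl(4(\ell-1)^2+2+2\ell\bigr)\epsilon h\le4\ell^2\epsilon h.\qquad\square$$

The factor $1+\epsilon$ in (4.6) does not change the solution, and it cancels any growth of a column norm caused by rounding. For this reason we need no assumption on the size of $n\epsilon$.

It remains to express $h$ in terms of the quantities used in [3], namely

$$w_i=\max_{j,k}|\widehat c^{(k)}_{ij}|,\qquad\phi=\max_{1\le k\le n}\frac{\|\widehat f^{(k)}\|_{(k)}}{\sigma_k}.$$

**THEOREM 4.3** (Cox and Higham [3, Theorem 4.3]). *Suppose that Algorithm EH, with column pivoting, runs to completion on* (1.1). *Then the computed $\widehat x$ is the unique solution of the LSE problem with data $[\,C+\Delta C\ \ f+\Delta f\,]$, where, with the columns numbered in pivot order,*

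$$|\Delta c_{ij}|\le j^2\,\widetilde\gamma_{p+m}\,w_i,\qquad|\Delta f_i|\le n^2\,\widetilde\gamma_{p+m}\max\Bigl(\phi w_i,\ \max_k|\widehat f^{(k)}_i|\Bigr). \tag{4.9}$$

*Proof.* For $i>k$ we have $|v_i^{(k)}|=|\widehat c^{(k)}_{ik}|\le w_i$. By (4.3), $\sigma_k\le2|\widehat c^{(k+1)}_{kk}|\le2w_k$, so $|v^{(k)}_k|=|\widehat c^{(k)}_{kk}|+\sigma_k\le3w_k$. With (2.2) this gives

$$z^{(k)}\le\sqrt2\,|v^{(k)}|/\sigma_k\le5w/\sigma_k.$$

Let $y$ be column $j$ of $C$, and let $k\le j$. Column pivoting ensures that $\|\widehat y^{(k)}\|_{(k)}\le(1+\widetilde\gamma_q)\sigma_k\le2\sigma_k$, where we have allowed for rounding errors in the norms being compared. Thus $h\le11w$.

For $y=f$, the definition of $\phi$ gives $h_i\le\max_k|\widehat f^{(k)}_i|+5\phi w_i$. Both bounds in (4.9) now follow from (4.5), since $44\epsilon$ is at most a constant of the form $\widetilde\gamma_{p+m}$. □

The growth factors $\alpha_i$ and $\beta_i$ of [3] are defined by

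$$\alpha_i\max_j|c_{ij}|=w_i,\qquad\beta_i\max\Bigl(\phi\max_j|c_{ij}|,\ |f_i|\Bigr)=\max\Bigl(\phi w_i,\ \max_k|\widehat f_i^{(k)}|\Bigr),$$

so (4.9) is precisely the bound stated there. The case $p=0$ is the theorem for unconstrained problems [3, Theorem 4.1] from which that bound was originally deduced.

We turn to the EG method, with column pivoting in both of its QR factorizations. Row $k$ of $[\,B\ \ d\,]$ is final after the $k$th reflection, and the reflections of $B$ do not depend on $A$. We may therefore perform the $k$th Gaussian elimination step immediately after the $k$th reflection, without changing any computed number. The method then has the recursive form of section 3. The only difference is that, when $p>0$, the last $q-p$ rows of $P$ are given by

$$(Py)_i=y_i-c_i\,\frac{(Py)_1}{(Pc)_1},\qquad i>p. \tag{4.10}$$

**THEOREM 4.4** (Cox and Higham [3, Theorem 4.4]). *If the EG method with column pivoting runs to completion, then the conclusion of Theorem* 4.3 *holds, with $w$ and $\phi$ formed from the quantities that this method computes.*

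*Proof.* The proofs of Theorems 4.2 and 4.3 depend on $P$ only through its nonsingularity, (2.2), (a)–(c) and Lemma 4.1. That lemma follows from (c), (4.1) and (4.4). The new $P$ has the same block form as before, and $Pc=-se_1$. So we need only check (c) and (4.4) in the rows $i>p>0$.

By (a) and (2.2), the term subtracted in (4.10) has modulus at most $|c_i|\,\|y\|/\sigma\le\|y\|z_i$, which is (c).

By (4.4) for the first row, the computed values of $(Py)_1$ and $(Pc)_1$ have errors at most $\widetilde\gamma_q\|y\|$ and $\widetilde\gamma_q\sigma$, respectively. The subtracted term is therefore computed with error at most $\widetilde\gamma_q|c_i|\,\|y\|/\sigma\le\widetilde\gamma_q\|y\|z_i$. Including the error in the subtraction gives (4.4). □

## 5. Concluding remarks.

The proof shows where the factor $j^2$ comes from. The normwise backward error in a column grows linearly with the number of steps. At each step, property (c) turns that error into a componentwise contribution, and these contributions are added.

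Column pivoting is used only once, to bound $\|\widehat y^{(k)}\|_{(k)}/\sigma_k$ in the proof of Theorem 4.3. If another pivoting rule keeps these ratios at most $\tau$ for the columns of $C$, the same proof gives $|\Delta c_{ij}|\le4(1+5\tau)j^2\epsilon w_i$, and the bound for $\Delta f$ is unchanged.

As in [3], the bounds (4.9) imply row-wise backward stability when the growth factors and $\phi$ are of moderate size. The control of the growth factors by row sorting or row pivoting is a separate result [2], [7], which we have neither used nor reproved.
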